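\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\G}{\mb{G}}
\newcommand{\Hd}{\mb{H}}
\newcommand{\D}{\mb{D}}
\newcommand{\V}{\mb{V}}
\newcommand{\U}{\mb{U}}
\newcommand{\eye}{\mb{I}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\g}{\mb{g}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\ps}{\boldsymbol{\psi}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\runin}[1]{\medskip\noindent\underline{\textbf{#1}}:}
\DeclareMathOperator{\per}{per}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Restricted Isometry by Cancellation\\ in Deeply-Sparse Dictionaries}
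\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the deeply-sparse signal model, the dictionary is a product $\G\A$, where $\A$ is an $m\times r$ layer with $k$ nonzero entries per column and $\G$ collects the later layers. The product is known to inherit the restricted isometry property (RIP) from its factors, but a wide matrix with $k$-sparse columns has RIP of order only $\mathcal{O}(k)$. We ask whether the product can do better than its sparse factor. For a wide random layer it cannot, whatever $\G$ is. For a designed layer it can, by an unbounded amount. Two nonzero entries per column allow RIP of any order at any aspect ratio $r/m$. When $r/m=r^{o(1)}$, a column sparsity of $r^{o(1)}$ allows the same order as an $m\times r$ Gaussian matrix, which is the best possible. When $r$ is an arbitrarily large power of $m$, order $k^{1.44}$ is still attainable. Thus the known sparsity lower bounds for RIP matrices do not survive a change of basis. As a by-product, for every fixed order and accuracy and all large $r$, we obtain RIP matrices with the Gaussian number of rows that can be applied in $(2+\varepsilon)r$ arithmetic operations.
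\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} coding gives one of the few settings in which deep networks can be analyzed with guarantees. In~\cite{papyan}, Papyan, Romano and Elad interpret the forward pass of a network as pursuit in a cascade of sparse models. In~\cite{ba}, Ba studies how to learn such a cascade. His observations are $\y=\A^{(L)}\cdots\A^{(1)}\x$, where $\x$ is sparse, the last layer may be dense, and the other layers have sparse columns. The case $L=2$ is the double-sparsity model of~\cite{rze}.

The first step of Ba's forward-factorization algorithm treats the product of all layers as one dictionary, and needs that product to satisfy the restricted isometry property (RIP)~\cite{candes}. Theorem~1 of~\cite{ba} deduces this from the RIP of each factor. Sparse factors, however, are poor restricted isometries. Chandar~\cite{chandar} shows that an $m\times r$ matrix with RIP of order $s$ needs column sparsity $\Omega(\min\{s,r/m\})$. Nelson and Nguyen~\cite{nn} show that it needs column sparsity $\Omega(m)$ if $m$ has the optimal order $s\log(r/s)$ and $m<r/(64\log^3r)$. Further obstructions appear in~\cite{gmm2}. Passing through the factors therefore only covers codes that are about as sparse as a single column of $\A^{(1)}$.

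This leaves open whether the restriction belongs to the model or to the argument. \emph{Can the later layers give the product a restricted isometry that the sparse layer lacks?} Equivalently, if each of $r$ atoms is a combination of $k$ out of $m\ll r$ arbitrary vectors, how large can the order of their RIP be?

The closest work we know is that of Cahill, Chen and Wang~\cite{ccw}. They ask which matrices acquire RIP after multiplication on the left, and construct a matrix with the null space property that does not. They do not consider sparse matrices. A necessary condition for such a repair is that the kernel be well spread. For this weaker property, at constant aspect ratio, the constructions of~\cite{glw,is} use $r^{\gamma}$ nonzero entries per row and have distortion $e^{\mathcal{O}(1/\gamma)}$, and random sparse matrices do no better~\cite{gmm1}. Factorizations into an arbitrary and a sparse matrix also arise as linear data structures, where they are tied to matrix rigidity~\cite{dgw}. We have not found the question above in this literature.

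After fixing notation in Section~\ref{sec:not}, we answer it with the following results.

\noindent\textbf{Random sparse layers cannot be repaired} We show in Section~\ref{sec:no} that an order much larger than $k$ requires cancellation inside the atoms. For the random layers of~\cite{ba}, once $r/m\gg\log m$, no choice of later layers produces it, and the order stays $\mathcal{O}(k)$.

\noindent\textbf{Two nonzero entries per column suffice} In Section~\ref{sec:yes} we construct products with $k=2$, any aspect ratio, and RIP of any order. They give RIP matrices whose cost per input coordinate does not depend on the order or the accuracy.

\noindent\textbf{Gaussian order from subpolynomial sparsity} If $r/m=r^{o(1)}$, then $k=r^{o(1)}$ suffices for RIP under the Gaussian condition $m\geq Cs\log(er/s)$. Section~\ref{sec:had} supplies the two ingredients.

\noindent\textbf{A polynomial gain for polynomially wide layers} The forward algorithm of~\cite{ba} is analyzed for widths that are squared from one layer to the next. For $r\geq m^a$, with any fixed $a$, we obtain order $k^\beta$ for every $\beta<1/\log2=1.442\ldots$

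Section~\ref{sec:disc} lists what remains open. The longer proofs are collected in the appendix.

\section{Notation}
\label{sec:not}

Matrices and vectors are in bold, and $\mb{a}_j$, $\g_i$, $\ph_j$ are the columns of $\A$, $\G$, $\Ph$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The set $\Sigma_s$ consists of the vectors of norm at most $1$ with at most $s$ nonzero entries. The norm of the $s$ largest entries of $\mb{v}$ is $\|\mb{v}\|_{[s]}=\max_{\x\in\Sigma_s}\ip{\x}{\mb{v}}$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

The RIP constant $\delta_s(\Ph)$ is the maximum of $|\|\Ph\x\|^2-1|$ over $s$-sparse unit vectors. A matrix is \emph{$\mu$-incoherent} if its columns are unit vectors whose pairwise inner products are at most $\mu$ in magnitude. By Gershgorin's theorem, it then has $\delta_s\leq(s-1)\mu$.

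Throughout, $\Ph=\G\A$, where $\A\in\R^{m\times r}$ has at most $k$ nonzero entries per column and $\G$ is any real matrix with $m$ columns. The aspect ratio is $\rho=r/m$. In the deep model, $\A=\A^{(1)}$ and $\G=\A^{(L)}\cdots\A^{(2)}$.

\section{Sparse Layers That No Dense Layer Can Repair}
\label{sec:no}

\subsection{Cancellation is necessary}

Each atom is a sum $\ph_j=\sum_i\A_{ij}\g_i$. We compare the energy of the terms with the energy of the sums through the \emph{cancellation factor}
\begin{equation}
\kappa=\frac{\sum_{i,j}\A_{ij}^2\|\g_i\|^2}{\|\Ph\|_F^2}.
\end{equation}
It equals $1$ when the columns of $\G$ are orthogonal.

\begin{lem}\label{lem:kappa}
If $\delta_s(\G\A)\leq\delta<1$, then
\begin{equation}
\frac{1-\delta}{1+\delta}\leq\kappa\left(\frac1\rho+\frac ks\right).
\end{equation}
\end{lem}

\begin{proof}
Let $\hat\g_i=\g_i/\|\g_i\|$, or zero if $\g_i=0$, and let $J_i$ be the support of row $i$ of $\A$. Any $s$ columns of $\Ph$ form a matrix of squared norm at most $1+\delta$. Splitting $J_i$ into sets of size at most $s$ gives $\sum_{j\in J_i}\ip{\hat\g_i}{\ph_j}^2\leq(1+\delta)(1+|J_i|/s)$. By Cauchy--Schwarz,
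\[
\|\Ph\|_F^4=\Big(\sum_i\sum_{j\in J_i}\A_{ij}\|\g_i\|\ip{\hat\g_i}{\ph_j}\Big)^2\leq\kappa\|\Ph\|_F^2\,(1+\delta)\Big(m+\frac{rk}{s}\Big).
\]
Now use $\|\Ph\|_F^2\geq(1-\delta)r$.
\end{proof}

\subsection{Random sparse layers}

In the random model of~\cite[Sec.~V]{ba}, the columns of $\A$ are independent. Each has a uniformly random support of size $k$, carrying independent uniform signs $\pm k^{-1/2}$.

\begin{thm}[No repair of a random layer]\label{thm:rand}
Let $\A$ follow this model and let $\varepsilon\in(0,1)$. With probability at least $1-2m e^{-\varepsilon^2\rho/3}$, every $\G$, $s$ and $\delta<1$ with $\delta_s(\G\A)\leq\delta$ satisfy
\begin{equation}
\frac ks\geq\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{1-\delta}{1+\delta}-\frac1\rho.
\end{equation}
\end{thm}

\begin{proof}
The matrices $\mb{a}_j\mb{a}_j\T$ are independent and positive semidefinite, with norm $1$ and mean $\eye/m$. By the matrix Chernoff inequality~\cite{tropp}, all eigenvalues of $\A\A\T$ lie in $[(1-\varepsilon)\rho,(1+\varepsilon)\rho]$ with the stated probability. The numerator of $\kappa$ is then $\sum_i(\A\A\T)_{ii}\|\g_i\|^2\leq(1+\varepsilon)\rho\|\G\|_F^2$. Its denominator is at least $(1-\varepsilon)\rho\|\G\|_F^2$. Apply Lemma~\ref{lem:kappa}.
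\end{proof}

\runin{Remark 1} The matrix $\G$ may depend on $\A$. For fixed $\delta$ and $\rho/\log m\to\infty$, the theorem gives $s=\mathcal{O}(k)$. This is sharp when $k\leq m^{1/3}$ and $r\leq m^a$ for a fixed integer $a$. Indeed, two columns share $h$ or more rows with probability at most $(k^2/m)^h$, so $\A$ itself is $(6a/k)$-incoherent with probability tending to one.

\subsection{A consequence for forward factorization}

Let $\A^{(\ell)}\in\R^{r_{\ell+1}\times r_\ell}$ have $s_{(\ell)}$-sparse columns for $\ell<L$, and let $s_{(0)}$ be the sparsity of the code. Assumption A1 of~\cite{ba} asks that $\delta_{2s_{(\ell-1)}}(\A^{(L)}\cdots\A^{(\ell)})<0.1$ for every $\ell$.

\begin{cor}\label{cor:a1}
Under A1, for any choice of weights, every layer $\ell<L$ with $r_\ell\geq15r_{\ell+1}$ has $s_{(\ell)}\geq1.2\,s_{(\ell-1)}$.
\end{cor}

\begin{proof}
Take $\A=\A^{(\ell)}$ and $\G=\A^{(L)}\cdots\A^{(\ell+1)}$. By A1 at $\ell+1$, we have $\sum_i\A_{ij}^2\|\g_i\|^2\leq1.1\|\mb{a}_j\|^2\leq\frac{11}{9}\|\ph_j\|^2$, so $\kappa\leq\frac{11}9$. Lemma~\ref{lem:kappa} and A1 at $\ell$ give $s_{(\ell)}/(2s_{(\ell-1)})\geq\frac{81}{121}-\frac1{15}>0.6$.
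\end{proof}

In a network that widens at this rate, A1 thus forces the column sparsities to grow geometrically toward the output.

\section{Restricted Isometry by Cancellation}
\label{sec:yes}

These results might suggest that $s=\mathcal{O}(k)$ for every wide layer. We now give three constructions in which the atoms are short combinations of long vectors, and in which that bound fails.

\subsection{Two or three nonzero entries per column}

\begin{thm}[Unbounded order at constant sparsity]\label{thm:two}
Let $\rho\geq2$ be an integer and $\mu\in(0,1)$. In each of the following cases there are $\A\in\R^{m\times r}$, with $r=\rho m$, and $\G$ such that $\G\A$ is $\mu$-incoherent.
\begin{itemize}
\item[(a)] Every column of $\A$ has one entry $+1$, one entry $-1$, and no other nonzero entry.
\item[(b)] Every column of $\A$ has three nonzero entries, and $\log r\leq(2/\mu)^{C\log\rho}$.
\end{itemize}
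In particular, for any $s$ and $\delta\in(0,1)$, the choice $\mu=\delta/s$ gives $\delta_s(\G\A)\leq\delta$.
\end{thm}

In (a), $\A$ is the incidence matrix of a graph and $\G$ places the vertices in Euclidean space so that all edges are nearly orthogonal. Edges of a hypercube are orthogonal unless they are parallel. We take a subgraph in which parallel edges are far apart, and then bend the cube slightly so that distant edges decorrelate. The subgraph is the $\mathbb{Z}_2$-homology cover of a graph of large girth, a device used for metric embeddings by Arzhantseva, Guentner and \v{S}pakula~\cite{ags} and by Ostrovskii~\cite{ostr}. The construction has $\kappa=1/\mu$, so Lemma~\ref{lem:kappa} is sharp for $k=2$ and $\rho\geq s$, up to a factor depending on $\delta$.

Such a layer shrinks the dimension by any factor at a cost of two additions per coordinate. This makes the later stages of a dimension reduction almost free.

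\begin{cor}[A cost independent of order and accuracy]\label{cor:fast}
Fix $s\geq1$ and $\delta,\varepsilon\in(0,1)$. For all sufficiently large $r$, there is a matrix with $r$ columns, at most $C\delta^{-2}s\log r$ rows and $\delta_s\leq\delta$ that can be applied to any vector with $(2+\varepsilon)r$ additions, subtractions and multiplications by constants.
\end{cor}

In the fast constructions that we know, such as~\cite{ac,al,ar}, the cost per coordinate grows with the order or with the dimension.

\subsection{The order of a Gaussian matrix}

Theorem~\ref{thm:two} uses dimensions far larger than $s$. The next theorem has no such slack.

\begin{thm}[Optimal order at subpolynomial sparsity]\label{thm:opt}
Let $\delta\in(0,1)$ and $1\leq s\leq m\leq r/2$, with
\begin{equation}
m\geq C\delta^{-2}s\log(er/s).
\end{equation}
Put $\theta=\sqrt{\log\rho/\log r}$. There are $\A\in\R^{m\times r}$ and $\G$ with $\delta_s(\G\A)\leq\delta$ and
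\begin{equation}\label{eq:k}
k\leq\delta^{-12}\,r^{C\theta\log(e/\theta)}.
\end{equation}
\end{thm}

For fixed $\delta$, Equation~\ref{eq:k} gives $k=r^{o(1)}$ whenever $\rho=r^{o(1)}$. For fixed $\rho$, the order $s$ can be proportional to $r$, while $k=\exp(\mathcal{O}(\sqrt{\log r}\,\log\log r))$. The product has rank at most $m$, so for a small fixed $\delta$ the condition $m=\Omega(s\log(r/s))$ is necessary even for dense $\A$ (see~\cite{nn}).

\runin{Remark 2} In Theorems~\ref{thm:two} and~\ref{thm:opt}, and in Theorem~\ref{thm:poly} below, $\G$ can be made square and invertible. Replacing it by $(\G\T\G+\varepsilon\eye)^{1/2}$ changes $\delta_s$ by at most $\varepsilon\|\A\|^2$. With $\rho\approx\log^4r$ and $s$ as large as allowed, we get an RIP matrix whose column sparsity is $\Omega(m)$ in every orthonormal basis, by~\cite{nn}, and $m^{o(1)}$ in an oblique one.

\runin{Remark 3} An invertible $\G$ does not change the constraint $\A\mb{z}=\A\x$. Noiseless basis pursuit with the sparse matrix $\A$ therefore has the recovery guarantees of~\cite{candes}, and the decoder never needs $\G$.

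\subsection{Polynomially wide layers}

Equation~\ref{eq:k} says nothing when $r\geq m^2$, which is the regime of the forward algorithm in~\cite{ba}. A polynomial gain is possible there as well.

\begin{thm}[Superlinear order at any polynomial width]\label{thm:poly}
Fix $a>1$, $\delta\in(0,1)$ and $0<\beta<1/\log2$. For every sufficiently large power of two $k$, there are $\A\in\R^{m\times r}$ with $k$-sparse columns and $r\geq m^a$, and $\G$, such that $\delta_s(\G\A)\leq\delta$ for $s=\lceil k^\beta\rceil$.
\end{thm}

The atoms are symmetric products of $p$ vectors. Polarization, the identity behind Glynn's formula for the permanent~\cite{glynn}, writes each of them with $2^p$ terms from a common pool. Their inner products are permanents of size at most $e^{-p+o(p)}$. The exponent comes from comparing $e^p$ with $2^p$.

\runin{What the constructions do not give} They concern the full product, which is assumption A1 at $\ell=1$. By the proof of Corollary~\ref{cor:a1}, any product with $\delta_s<0.1$, $\rho\geq2$ and $s\geq6k$ has $\delta_k(\G)\geq0.1$. The later steps of forward factorization are therefore not covered, and we make no claim that $\A$ can be identified from the product. The dimensions in Theorem~\ref{thm:two}, Corollary~\ref{cor:fast} and Theorem~\ref{thm:poly} are too large for practical use. Finally, we do not know whether Equation~\ref{eq:k} or the exponent $1/\log2$ is optimal.

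\section{Concentration and Sparse Factorization of Randomized Hadamard Products}
\label{sec:had}

Let $N=2^n$. The Walsh--Hadamard matrix is indexed by subsets of $\{1,\ldots,n\}$ and has entries $\Hd_{xy}=N^{-1/2}(-1)^{|x\cap y|}$. It is symmetric and orthogonal. For diagonal sign matrices $\D_1,\D_2,\D_3$, put
\begin{equation}
\V=\D_1\Hd\D_2\Hd\D_3\Hd.
\end{equation}
The dictionary of Theorem~\ref{thm:opt} will be $\Ga\V$, with $\Ga$ sparse.

\subsection{A low-rank correction with a sparse factor}

Alman and Williams~\cite{aw} proved, by polynomial interpolation, that $\Hd$ is the sum of a sparse matrix and a matrix of low rank. We follow their method. We also need the low-rank part to have a column-sparse right factor, which we get from inclusion matrices. A related sparse spanning statement is used toward rigidity lower bounds in~\cite[Sec.~5.3]{rig}.

\begin{lem}\label{lem:had}
Let $1\leq\Delta\leq n/2$ be an integer of the same parity as $n$. Then $\Hd=\mb{S}+\mb{W}\mb{B}$, where $\mb{B}$ has at most $6Ne^{-\Delta^2/(8n)}$ rows, and every column of $\mb{S}$ and of $\mb{B}$ has at most $K=(en/(2\Delta))^{2\Delta}$ nonzero entries.
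\end{lem}

\subsection{Near-isometry of a sparse matrix applied after $\V$}

Flattening a vector before a sparse Gaussian projection is the idea of Ailon and Chazelle~\cite{ac}. Iterated flattening comes from~\cite{al,ar}, and the entropy estimate that we use comes from~\cite{rv}. We give full proofs because we need all orders $s$, with no logarithmic loss in the number of rows.

\begin{lem}\label{lem:flat}
Let $N\geq4$, and let $\mb{F}\in\R^{N'\times N}$ satisfy $N'\leq N$ and $\|\mb{F}\|\leq1$. Let $\eta\in(0,1)$, and let $s\leq N$ and $t\leq N'$ be positive integers with
\[
s\log(eN/s)\leq\eta^2N,\qquad t\leq\eta^4N/\log^6N.
\]
For independent uniform signs, with probability at least $0.9$, all $\x\in\Sigma_s$ satisfy $\|\mb{F}\V\x\|_{[t]}\leq C\eta$.
\end{lem}

\begin{lem}\label{lem:rip}
Let $\delta\in(0,1)$, $1\leq s\leq d\leq N$ and $d\geq C\delta^{-2}s\log(eN/s)$. There are signs and a matrix $\Ga\in\R^{d\times N}$, with at most $b\leq C\delta^{-12}(N/d)^6\log^{18}N$ nonzero entries per column, such that $\delta_s(\Ga\V)\leq\delta$.
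\end{lem}

\subsection{Assembling the layer}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We may assume that $\theta$ is below a small absolute constant. Otherwise the right side of Equation~\ref{eq:k} exceeds $r$ for $C$ large, and a Gaussian $\A$ with $\G=\eye$ suffices.

Choose $N=2^n$ with $r\leq N<2r$, let $d=\lfloor m/2\rfloor$, and take $\Ga$ and $\V$ from Lemma~\ref{lem:rip}. Let $\Delta$ be the least positive integer of the parity of $n$ with $\Delta^2\geq8n\log(72\rho)$. Then $\Delta\leq C\theta n\leq n/2$, so Lemma~\ref{lem:had} applies. Put $\mb{M}_i=\D_i\Hd$ and $\mb{S}_i=\D_i\mb{S}$, so that $\mb{M}_i-\mb{S}_i=\D_i\mb{W}\mb{B}$. Telescoping gives
\[
\V=\mb{S}_1\mb{S}_2\mb{S}_3+(\mb{M}_1-\mb{S}_1)\mb{S}_2\mb{S}_3+\mb{M}_1(\mb{M}_2-\mb{S}_2)\mb{S}_3+\mb{M}_1\mb{M}_2(\mb{M}_3-\mb{S}_3).
\]
Hence $\Ga\V=\G\A$, where
\[
\G=\begin{bmatrix}\eye&\Ga\D_1\mb{W}&\Ga\mb{M}_1\D_2\mb{W}&\Ga\mb{M}_1\mb{M}_2\D_3\mb{W}\end{bmatrix},\qquad
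\A=\begin{bmatrix}\Ga\mb{S}_1\mb{S}_2\mb{S}_3\\ \mb{B}\mb{S}_2\mb{S}_3\\ \mb{B}\mb{S}_3\\ \mb{B}\end{bmatrix}.
\]
The matrix $\A$ has at most $d+18N/(72\rho)\leq m$ rows and at most $(b+3)K^3$ nonzero entries per column. Pad it with zero rows, pad $\G$ accordingly, and keep $r$ columns of $\A$. This does not increase $\delta_s$.

Since $\xi\log(e/\xi)$ increases on $(0,1]$, the bound $\Delta\leq C\theta n$ gives $K\leq r^{C\theta\log(e/\theta)}$. Moreover, $N/d\leq6\rho\leq6r^\theta$ and $r^\theta\geq\exp\sqrt{\log2\,\log r}$, so $b+3\leq\delta^{-12}r^{C\theta}$. Equation~\ref{eq:k} follows.
\end{proof}

\section{Discussion}
\label{sec:disc}

We asked whether the RIP of a deeply-sparse dictionary is limited by the column sparsity of its first layer. For wide random layers it is, because their good conditioning prevents any later layer from creating cancellation. For general layers, the order admits no bound in terms of $k$ and the aspect ratio, and at subpolynomial aspect ratios a subpolynomial $k$ reaches the Gaussian order. The restriction that comes from applying Theorem~1 of~\cite{ba} factor by factor is thus real for random weights, but it is not a property of the model.

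Three questions remain. The first is whether a polylogarithmic $k$ allows order proportional to $r$ at $\rho=2$. This is a stronger form of the question on sparse Euclidean sections in~\cite{glw,gmm1}. The second is whether a constant $k$ allows order $r^c$. The third is whether the order is at most polynomial in $k$ when $r\geq m^2$. Theorem~\ref{thm:poly} shows that the degree of such a polynomial would be at least $1/\log2$.

\section{Appendix}

\subsection{Standard estimates}

Besides the scalar inequalities of Hoeffding, Chernoff and Bernstein and the usual net bounds~\cite{vershynin}, we use the following facts.
\begin{itemize}
\item[(F1)] Given $J$ subspaces of dimension at most $s$, a scaled Gaussian matrix with at least $C\delta^{-2}(s+\log J)$ rows preserves squared norms on all of them within $1\pm\delta$, with positive probability~\cite{bddw}.
\item[(F2)] (Maurey; see~\cite{rv}.) The convex hull of $2N$ points of $[-M,M]^N$ can be covered by $\exp(CM^2u^{-2}\log^2N)$ balls of $\ell_\infty$-radius $u$.
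\item[(F3)] (Dudley; see~\cite{vershynin}.) Let $\mathcal{T}$ lie in the unit ball, with Euclidean covering numbers $\mathcal{N}(u)$. For uniform signs $\boldsymbol\sigma$, $\E\sup_{\mb{z}\in\mathcal{T}}\ip{\boldsymbol\sigma}{\mb{z}}\leq C\int_0^1\sqrt{\log\mathcal{N}(u)}\,du$.
\item[(F4)] (Talagrand; see~\cite{vershynin}.) A convex $\lambda$-Lipschitz function of independent uniform signs exceeds its mean by more than $u$ with probability at most $Ce^{-cu^2/\lambda^2}$.
\item[(F5)] (Matrix Bernstein~\cite{tropp}.) Let $\mb{Z}_j$ be independent centered $d\times N$ matrices, $d\leq N$, of norm at most $R$. If $\sum_j\E\mb{Z}_j\mb{Z}_j\T$ and $\sum_j\E\mb{Z}_j\T\mb{Z}_j$ have norm at most $v$, then $\E\|\sum_j\mb{Z}_j\|\leq C(\sqrt{v\log N}+R\log N)$.
\item[(F6)] (Bandeira and van Handel~\cite{bvh}.) Let a $d\times N$ matrix, $d\leq N$, have independent centered Gaussian entries. If the variances are at most $v_*$, and sum to at most $v$ in each row and column, then its expected norm is at most $C(\sqrt v+\sqrt{v_*\log N})$.
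\end{itemize}

\subsection{Proof of Theorem~\ref{thm:two}}

For every integer $\gamma\geq3$, there is a $2\rho$-regular graph of girth at least $\gamma$ on at most $4(2\rho)^{\gamma-1}$ vertices~\cite{es}. Let $(V,E)$ be a connected component. Then $|E|=\rho|V|\leq2(2\rho)^\gamma$. Fix a vertex $v_0$, and choose an endpoint $o(e)$ of each edge $e$.

For $u\in\{0,1\}^E$, let $\partial u\in\mathbb{F}_2^V$ list the parities of the degrees in the edge set $u$. Define
\[
\mathcal{U}_v=\{u:\partial u=1_v+1_{v_0}\},\qquad\mathcal{U}=\bigcup_{v\in V}\mathcal{U}_v,\qquad\mathcal{C}=\{(e,u):e\in E,\ u\in\mathcal{U}_{o(e)}\}.
\]
By connectivity, the $\mathcal{U}_v$ are distinct cosets of $\ker\partial$. Therefore $|\mathcal{C}|=\rho|\mathcal{U}|$. Write $u^e$ for $u$ with coordinate $e$ flipped. We use two properties.
\begin{itemize}
\item If $(e,u)\in\mathcal{C}$, then $u^e\in\mathcal{U}_v$, where $v$ is the other endpoint of $e$.
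\item If $(e,u)$ and $(e,u')$ are distinct elements of $\mathcal{C}$, then $u$ and $u'$ differ in at least $\gamma$ coordinates. Indeed, their symmetric difference is nonempty and has even degrees, so it contains a cycle.
\end{itemize}

\noindent\underline{Part (a)}: Take unit vectors $\ps_0,\ps_1\in\R^2$ with $\ip{\ps_0}{\ps_1}=1-\mu$. Index the rows of $\A$ by $\mathcal{U}$ and its columns by $\mathcal{C}$, and set
\[
\g_u=\frac1{\sqrt{2\mu}}\bigotimes_{f\in E}\ps_{u_f},\qquad\ph_{e,u}=\g_u-\g_{u^e}.
\]
The second equation defines $\A$. The atom $\ph_{e,u}$ is a tensor product of unit vectors. Its factor at $f\neq e$ is $\ps_{u_f}$, and its factor at $e$ is $\pm\boldsymbol\chi$, where $\boldsymbol\chi=(\ps_0-\ps_1)/\sqrt{2\mu}$. Note that $|\ip{\boldsymbol\chi}{\ps_0}|=|\ip{\boldsymbol\chi}{\ps_1}|=\sqrt{\mu/2}$.

If $e\neq e'$, the factors at $e$ and $e'$ give $|\ip{\ph_{e,u}}{\ph_{e',u'}}|\leq\mu/2$. If $e=e'$ and $u\neq u'$, the second property bounds the magnitude of the inner product by $(1-\mu)^{\gamma-1}$. This is at most $\mu$ for large $\gamma$.

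\noindent\underline{Part (b)}: Let $\Hd_2$ be the $2\times2$ Walsh--Hadamard matrix, and let $\mb{O}_u=\bigotimes_{f\in E}\Hd_2^{u_f}$. These matrices are symmetric and orthogonal, and $\mb{O}_u\mb{O}_{u'}=\mb{O}_{u+u'}$, with addition modulo $2$. Let $\mb{e}_\alpha$, $\alpha\in\{0,1\}^E$, be the standard basis of the space on which they act. Index the rows of $\A$ by $\mathcal{U}\times\{0,1\}^E$ and its columns by $\mathcal{C}\times\{0,1\}^E$. Viewing $u$ as a vector in $\R^E$, set
\[
\g_{u,\alpha}=u\otimes\mb{O}_u\mb{e}_\alpha,\qquad
\ph_{e,u,\alpha}=\g_{u,\alpha}-\sum_{\alpha'}(\mb{O}_{u^e}\mb{O}_u)_{\alpha'\alpha}\,\g_{u^e,\alpha'}=(u-u^e)\otimes\mb{O}_u\mb{e}_\alpha.
\]
The matrix $\mb{O}_{u^e}\mb{O}_u$ has exactly one factor $\Hd_2$, so each column of $\A$ has three nonzero entries.

Up to sign, $u-u^e$ is the basis vector of $\R^E$ indexed by $e$. The atoms are thus unit vectors, and atoms with different $e$ are orthogonal. So are distinct atoms with the same $(e,u)$. In the remaining case, the inner product is, up to sign, an entry of $\mb{O}_{u+u'}$. By the second property, its magnitude is at most $2^{-\gamma/2}$. Take $\gamma=\lceil2\log_2(1/\mu)\rceil+2$. Since $r\leq|E|4^{|E|}$, we get $\log r\leq6(2\rho)^\gamma\leq(2/\mu)^{C\log\rho}$. \qed

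\subsection{Proof of Corollary~\ref{cor:fast}}

Let $h=\lceil3s/\delta\rceil$. Theorem~\ref{thm:two}(a), with $\mu=1/h$ and $\rho\geq2h/\varepsilon$, gives fixed matrices $\G_0$ and $\A_0\in\R^{m_0\times r_0}$. Let $q$ be the least prime with $q^2r_0\geq r$. As $r\to\infty$, we have $q>h$ and $q^2r_0=(1+o(1))r$.

Define $\boldsymbol\Psi\in\{0,1\}^{hq\times q^2}$ by giving column $(\alpha,\alpha')\in\mathbb{F}_q^2$ ones in the rows $(i,\alpha+i\alpha')$, $1\leq i\leq h$. Distinct columns share at most one row. It follows that
\[
h^{-1/2}\boldsymbol\Psi\otimes\G_0\A_0=(\eye\otimes h^{-1/2}\G_0)(\boldsymbol\Psi\otimes\eye)(\eye\otimes\A_0)
\]
is $(1/h)$-incoherent, and so has $\delta_s\leq\delta/3$. From right to left, the three factors cost at most $2q^2r_0$, $hq^2m_0\leq\varepsilon q^2r_0/2$, and $\mathcal{O}(\sqrt r)$ operations. The output has dimension $\mathcal{O}(\sqrt r)$. Here the implied constants depend on $s,\delta,\varepsilon$ only.

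Keep $r$ columns, and apply (F1), with accuracy $\delta/3$, to the images of the $\binom rs$ coordinate subspaces. This last matrix costs $\mathcal{O}(\sqrt r\log r)$ operations, and the composition has $\delta_s\leq\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Write $k=2^p$. For a real matrix $\U$ with columns $\mb{u}_1,\ldots,\mb{u}_p$, define
\begin{equation}\label{eq:polar}
\ph(\U)=\sum_{\pi\in S_p}\mb{u}_{\pi(1)}\otimes\cdots\otimes\mb{u}_{\pi(p)}=2^{-p}\sum_{\boldsymbol\sigma\in\{\pm1\}^p}\sigma_1\cdots\sigma_p\,(\U\boldsymbol\sigma)^{\otimes p}.
\end{equation}
The second equality holds because averaging over $\boldsymbol\sigma$ keeps exactly the terms that use each column once. The first expression gives
\begin{equation}\label{eq:per}
\ip{\ph(\U)}{\ph(\U')}=p!\,\per(\U\T\U').
\end{equation}

Let $N$ be a large multiple of $2^p$. Take as columns of $\G$ the $m=(p+1)^N$ tensors $\mb{z}^{\otimes p}$ with $\mb{z}\in\{-p,-p+2,\ldots,p\}^N$. Call $\U\in\{\pm1\}^{N\times p}$ \emph{balanced} if all sign patterns occur equally often among its rows. Then $\U\T\U=N\eye$. By Equations~\ref{eq:polar} and~\ref{eq:per}, the atom $\ph(\U)/\sqrt{p!N^p}$ is a unit vector and a combination of $k$ columns of $\G$. Two such atoms have inner product $\per\mb{M}$, where $\mb{M}=\U\T\U'/N$ satisfies $\|\mb{M}\|\leq1$.

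\noindent\underline{Choosing the atoms}: Fix a balanced $\U$, and let $\U'$ have independent uniform signs. If $\|\mb{Z}\|_F=1$, then $\|\U\mb{Z}\|_F^2=N$, so Hoeffding's inequality gives $\mathbb{P}[\ip{\mb{Z}}{\mb{M}}>u]\leq e^{-Nu^2/2}$. Let $\tau=16a\log(p+1)$. A $\frac12$-net of such $\mb{Z}$ yields
\[
\mathbb{P}[\|\mb{M}\|_F^2>\tau]\leq5^{p^2}e^{-N\tau/8}=5^{p^2}m^{-2a}.
\]
The matrix $\U'$ is balanced with probability at least $(N+1)^{-2^p}$, because equal counts are the most likely of at most $(N+1)^{2^p}$ possibilities. For $N$ large, this exceeds $\lceil m^a\rceil5^{p^2}m^{-2a}$. We can therefore choose $r=\lceil m^a\rceil$ balanced matrices, one at a time, with $\|\mb{M}\|_F^2\leq\tau$ for every pair.

\noindent\underline{Bounding the permanent}: The singular values $\lambda_i$ of such an $\mb{M}$ lie in $[0,1]$ and sum to at most $\sqrt{p\tau}$. The singular value decomposition gives $\mb{M}=\mb{X}\T\mb{Y}$, where $\mb{X}\T\mb{X}$ and $\mb{Y}\T\mb{Y}$ both have eigenvalues $\lambda_i$. Applying Cauchy--Schwarz to Equation~\ref{eq:per}, as in~\cite{mn}, gives $(\per\mb{M})^2\leq\per(\mb{X}\T\mb{X})\per(\mb{Y}\T\mb{Y})$.

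Let $\mb{Q}$ be either of these two matrices, and let $\mb{z}$ be a circular complex Gaussian vector with covariance $\mb{Q}$. Put $\omega=1-1/p$. Wick's formula and the arithmetic--geometric mean inequality give
\[
\per\mb{Q}=\E\prod_{i=1}^p|z_i|^2\leq\frac{\E\|\mb{z}\|^{2p}}{p^p}\leq\frac{p!}{(p\omega)^p}\,\E e^{\omega\|\mb{z}\|^2}=\frac{p!}{(p\omega)^p}\prod_{i=1}^p\frac1{1-\omega\lambda_i}\leq\frac{4\,p!}{p^p}\,p^{\sqrt{p\tau}}.
\]
The last step uses $\omega^{-p}\leq4$ and $1-\omega\lambda\geq(1-\omega)^\lambda$ for $\lambda\in[0,1]$. By Stirling's formula, the atoms are $\mu$-incoherent with $\mu=e^{-p+o(p)}$. Since $\beta\log2<1$, we have $k^\beta\mu\leq\delta$ for large $p$. \qed

\subsection{Proof of Lemma~\ref{lem:had}}

Let $a=(n-\Delta)/2$, and call $y$ \emph{central} if $a<|y|<n-a$. Let $f$ be the polynomial of degree at most $a$ with $f(i)=(-1)^i$ for $i=0,\ldots,a$. Define
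\[
\mb{Q}_{xy}=\begin{cases}(-1)^{|x\cap y|}&\text{if $y$ is not central},\\ (-1)^{|y|}f(|y\setminus x|)&\text{if $y$ is central and }|x|\geq n-a,\\ f(|x\cap y|)&\text{if $y$ is central and }|x|<n-a,\end{cases}
\]
and put $\mb{S}=\Hd-N^{-1/2}\mb{Q}$. In the second case $|y\setminus x|\leq a$, so $\mb{Q}_{xy}=(-1)^{|x\cap y|}$. Thus $\mb{S}_{xy}\neq0$ requires $|x|,|y|<n-a$ and $|x\cap y|>a$, which imply $|x\triangle y|<2\Delta$. Each column of $\mb{S}$ therefore has at most $\sum_{i\leq2\Delta}\binom ni\leq K$ nonzero entries.

The rows of $\mb{B}$ are functions of $y$ of two kinds. For each non-central set, we take its indicator. For each $a<j<n-a$ and each $T$ of size $a$, we take the indicator of $\{y:|y|=j,\ y\supseteq T\}$. A non-central column has one nonzero entry. A central column of size $j$ has $\binom j{j-a}\leq K$, because $j-a<\Delta$.

On a central level $|y|=j$, each row of $\mb{Q}$ is a polynomial of degree at most $a$ in the indicator vector of $y$. It is thus a combination of functions $1[y\supseteq T']$ with $|T'|\leq a$. On the same level,
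\[
\binom{j-|T'|}{a-|T'|}\,1[y\supseteq T']=\sum_{T\supseteq T',\,|T|=a}1[y\supseteq T].
\]
Hence every row of $\mb{Q}$ is in the row space of $\mb{B}$, and $N^{-1/2}\mb{Q}=\mb{W}\mb{B}$ for some $\mb{W}$.

To count the rows, let $P=\sum_{i\leq n/2-\Delta/4}\binom ni$. Hoeffding's inequality gives $P\leq Ne^{-\Delta^2/(8n)}$. There are at most $2P$ rows of the first kind. At least $\Delta/4$ terms of $P$ are at least $\binom na$, so there are at most $\Delta\binom na\leq4P$ rows of the second kind. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

By duality, it suffices to bound $\|\Hd\D_3\Hd\D_2\mb{F}_1\y\|_{[s]}$ over $\y\in\Sigma_t$, where $\mb{F}_1=\Hd\D_1\mb{F}\T$. We reveal the sign matrices in order. Each step fails with probability at most $0.01$.

\noindent\underline{First matrix}: Each entry of $\mb{F}_1$ is a signed sum of variance at most $1/N$. By Hoeffding's inequality and a union bound, all entries have magnitude at most $M=C\sqrt{\log N/N}$.

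\noindent\underline{Second matrix}: Let $h=\lceil t\eta^{-2}\log N\rceil$, so that $t\leq h\leq2\eta^2N/\log^5N\leq N$. With $\circ$ denoting the entrywise product and $\boldsymbol\sigma$ the diagonal of $\D_2$, put
\[
Z=\sup_{\y\in\Sigma_t}\|\Hd\D_2\mb{F}_1\y\|_{[h]}=\sup_{\x\in\Sigma_h,\,\y\in\Sigma_t}\ip{\boldsymbol\sigma}{\Hd\x\circ\mb{F}_1\y}.
\]
Vectors in the unit ball satisfy $\|\mb{v}\circ\mb{w}-\mb{v}'\circ\mb{w}'\|\leq\|\mb{v}-\mb{v}'\|_\infty+\|\mb{w}-\mb{w}'\|_\infty$. Each of $\Hd\Sigma_h$ and $\mb{F}_1\Sigma_t$ lies in the convex hull of at most $2N$ points of $\ell_\infty$-norm at most $M\sqrt h$. By (F2), the set of products has $\log\mathcal{N}(u)\leq CM^2hu^{-2}\log^2N$. For $u\leq N^{-2}$, we use the volume bound $\log\mathcal{N}(u)\leq N\log(3/u)$ instead. Then (F3) gives $\E Z\leq CM\sqrt h\log^2N\leq C\eta$. By Markov's inequality, $Z\leq C\eta$ with probability at least $0.99$.

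\noindent\underline{Third matrix}: Take a $\frac12$-net of the unit sphere on each support of size $t$, with at most $(5N)^t$ points in total. Restricting $\y$ to these points loses a factor of at most $2$. For such a $\y$, write $\Hd\D_2\mb{F}_1\y=\mb{v}'+\mb{v}''$, where $\mb{v}'$ keeps the $h$ largest entries. Then $\|\mb{v}'\|\leq Z$ and $\|\mb{v}''\|_\infty\leq h^{-1/2}$.

Let $\mb{z}=\Hd\D_3\mb{v}''$. Each $z_i$ is a signed sum of variance at most $1/N$, so $\E e^{Nz_i^2/4}\leq\sqrt2$. By convexity,
\[
\exp\big(N\|\mb{z}\|_{[s]}^2/(4s)\big)\leq\frac1s\sum_{i=1}^Ne^{Nz_i^2/4}.
\]
Jensen's inequality now gives $\E\|\mb{z}\|_{[s]}\leq2\sqrt{s\log(eN/s)/N}\leq2\eta$. As a function of the signs, $\|\mb{z}\|_{[s]}$ is convex and $h^{-1/2}$-Lipschitz. Since $h\eta^2\geq t\log N$, (F4) and a union bound give $\|\mb{z}\|_{[s]}\leq C\eta$ at every point of the net. The part $\mb{v}'$ adds at most $Z\leq C\eta$. \qed

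\subsection{Proof of Lemma~\ref{lem:rip}}

For a small constant $c_0$ and a large constant $C_0$, set
\[
\varepsilon=c_0\delta,\quad\nu=N/d,\quad\eta=\varepsilon/\sqrt\nu,\quad\Lambda=\eta^{-4}\log^6N,\quad b=\lceil C_0\Lambda^3\rceil,\quad t=\lfloor N/\Lambda\rfloor.
\]
This $b$ obeys the stated bound. The constants $c,C$ below do not depend on $c_0$ or $C_0$. The constant in the hypothesis is chosen last, so that $\eta^2N=\varepsilon^2d$ is at least a large multiple of $s\log(eN/s)$. If $b\geq d$, a dense $\Ga$ from (F1) suffices. Assume then that $b<d$. It follows that $t\geq1$ and $N/(2\Lambda)\leq t\leq d$.

\noindent\underline{The support of $\Ga$}: Let $\mb{P}\in\R^{d\times N}$ have independent columns, each equal to $1/b$ on a uniformly random set of $b$ rows and zero elsewhere. Let $\mb{J}$ be the all-ones matrix. A column of $\mb{P}-\mb{J}/d$ is centered and has norm at most $b^{-1/2}$. By symmetry, its covariance has norm at most $1/(b(d-1))$. Apply (F5) to the columns, with $v=2\nu/b$, and Chernoff's inequality to the row sums. This shows that we can fix a $\mb{P}$ whose row sums are at most $2\nu$ and for which
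\[
\lambda:=\|\mb{P}-\mb{J}/d\|\leq C\sqrt{\nu/b}\,\log N.
\]
Let the $\Ga_{ij}$ be centered Gaussians of variance $\mb{P}_{ij}$, independent of each other and of the random signs in $\V$.

\noindent\underline{Three uniform bounds}: Each of the following holds with probability at least $0.9$:
\begin{equation}\label{eq:three}
\|\Ga\|\leq C\sqrt\nu,\qquad\sup_{\x\in\Sigma_s}\|\V\x\|_{[t]}\leq C\eta,\qquad\sup_{\x\in\Sigma_s}\|\Ga\V\x\|_{[t]}\leq C\eta\|\Ga\|.
\end{equation}
The first follows from (F6). The second is Lemma~\ref{lem:flat} with $\mb{F}=\eye$. The third is the same lemma with $\mb{F}=\Ga/\|\Ga\|$, applied conditionally on $\Ga$.

\noindent\underline{One vector}: Condition on $\V$, and fix a unit vector $\x\in\Sigma_s$. Write $\V\x=\mb{u}'+\mb{u}''$, where $\mb{u}'$ keeps the $t$ largest entries. Then $\|\mb{u}''\|_\infty^2\leq1/t$. The entries of $\Ga\mb{u}''$ are independent Gaussians with variances $v_i=\sum_j\mb{P}_{ij}(u''_j)^2$. These sum to $\|\mb{u}''\|^2\leq1$, and
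\[
\sum_{i=1}^d\big(v_i-\|\mb{u}''\|^2/d\big)^2\leq\lambda^2\sum_j(u_j'')^4\leq\lambda^2/t.
\]
Let $R=\{i:v_i>2/d\}$. For $i\in R$, the summand on the left is at least $v_i^2/4\geq v_i/(2d)$. Therefore, for $C_0$ large,
\[
\sum_{i\in R}v_i\leq\frac{2d\lambda^2}{t}\leq\frac{C\Lambda\log^2N}{b}\leq\frac1\Lambda\leq\varepsilon,\qquad|R|\leq\frac d{2\Lambda}\leq t.
\]
The set $R$ does not depend on $\Ga$, and the variances outside it are at most $2/d$. By Bernstein's inequality,
\begin{equation}\label{eq:bern}
\Big|\,\|(\Ga\mb{u}'')_{R^c}\|^2-\sum_{i\notin R}v_i\Big|\leq\varepsilon
\end{equation}
fails with probability at most $2e^{-c\varepsilon^2d}$.

\noindent\underline{All vectors}: Take a $\frac14$-net of the unit sphere on each support of size $s$, with at most $(9eN/s)^s$ points in total. With probability at least $0.9$, Equation~\ref{eq:bern} holds at all of them. So, with positive probability, it holds together with the three bounds of Equation~\ref{eq:three}. For $\x$ in the net, decompose
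\[
\Ga\V\x=(\Ga\mb{u}'')_{R^c}+(\Ga\mb{u}')_{R^c}+(\Ga\V\x)_R.
\]
By Equation~\ref{eq:three}, the last two terms have norm at most $C\eta\sqrt\nu=C\varepsilon$. The squared norm of the first is within $2\varepsilon$ of $\|\mb{u}''\|^2=1-\|\mb{u}'\|^2$, and hence within $C\varepsilon$ of $1$. Thus $|\|\Ga\V\x\|^2-1|\leq C\varepsilon$ on the net. Passing from the net to the spheres loses a factor of at most $2$, so $\delta_s(\Ga\V)\leq2C\varepsilon\leq\delta$ for $c_0$ small. \qed

\end{document}
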